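\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\NP}{\textsc{NP}}
\newcommand{\PP}{\textsc{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\diam}{diam}

\title[Approximating Shortest Pivot Sequences]{Approximating Shortest Pivot Sequences on Simple Totally Unimodular Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Black and Steiner proved that shortest monotone paths and diameters of simple polytopes are \NP-hard to compute exactly. We show that shortest monotone paths on simple $d$-polytopes are \NP-hard to approximate within a factor of $d^{1-\varepsilon}$, even if every constraint has the form $x_v-x_u\le \ell$ and all data are polynomially bounded integers. These totally unimodular programs are the ones solved by the dual network simplex method. The exponent is optimal for them, since we also give an $O(d\log^2 d)$-approximation algorithm. On the same polytopes, distance and diameter are \NP-hard to approximate within $3/2-\varepsilon$. On the positive side, we prove that these polytopes have diameter $O(d\log d)$ and deduce that their distances can be approximated within $O(\log d)$. Thus requiring monotonicity raises the best achievable ratio from at most logarithmic to almost linear.
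\end{abstract}

\maketitle

\section{Introduction}

No pivot rule is known to make the simplex method polynomial on all linear programs. Network problems are much better understood. For example, Orlin, Plotkin, and Tardos \cite{OPT} gave strongly polynomial pivot rules for the dual network simplex method. In such a setting one may hope for more, namely for a rule that on every instance uses not many more pivots than necessary. In this paper we determine how far that is possible.

A $d$-dimensional polytope is \textbf{simple} if each vertex lies on exactly $d$ facets. A path in its graph is \textbf{monotone} for an objective $\cc$ if $\cc\T\x$ strictly increases along it. On a simple polytope, the steps of monotone paths are exactly the pivots of the simplex method.

Most hardness results about paths on polytopes concern degenerate polytopes, where this correspondence fails. For the diameter, they go back to Frieze and Teng \cite{FT} and were strengthened by Sanit\`a \cite{San} and Wulf \cite{Wulf}. For shortest and shortest monotone paths, see De Loera, Kafer, and Sanit\`a \cite{DKS}, Cardinal and Steiner \cite{CS}, and Cardinal et al.\ \cite{CMS}. Most recently, Livanos and Ma \cite{LM} proved that on perfect matching polytopes of bipartite graphs with $n$ nodes, it is \NP-hard to approximate distances within $n^{1-\varepsilon}$ and the diameter within any constant.

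For simple polytopes, Dorfer \cite{Dor} proved that distances on the associahedron are \NP-hard to compute. Black and Steiner \cite{BS} proved \NP-hardness of shortest paths, shortest monotone paths, and the diameter. Their reduction starts from \textsc{Partition}, so it needs exponentially large numbers, and the gap it creates is a single step. They ask whether finding shortest paths on simple polytopes is APX-hard.

We strengthen all three of their hardness results, and we do so within a narrow class. Take a strongly connected digraph with node set $V$, a root $r\in V$, and a rational number $\ell_a$ for each arc $a$. Parallel arcs are allowed. If the set
\[P=\{\x\in\R^V : x_r=0,\ \ x_v-x_u\le \ell_a \text{ for every arc } a=(u,v)\}\]
is nonempty, we call it a \textbf{dual network polytope}. Its constraint matrix is totally unimodular, and linear programs over $P$ are the duals of uncapacitated minimum cost flow problems. The system is \textbf{nondegenerate} if at every point of $P$ the tight arcs, with directions ignored, form a forest. Then $P$ is simple of dimension $d=|V|-1$. A \textbf{simple dual network polytope} will always be given by a nondegenerate system. After passing to partial sums of the coordinates, both the knapsack polytopes of \cite{BS} and Loday's associahedron \cite{Lod} are of this form. The truncations used for the diameter in \cite{BS} do not respect it.

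\medskip
\begin{mdframed}
\textsc{Dual network pivot-distance}

\noindent\textbf{Input:} A simple dual network polytope $P$ of dimension $d$, an integer objective $\cc$ with a unique maximizer on $P$, and a vertex $X$ of $P$.

\noindent\textbf{Task:} Find a shortest monotone path from $X$ to the maximizer.
\end{mdframed}
\medskip

An instance has \textbf{small data} if the right-hand sides and objective coefficients are integers whose absolute values are bounded by a fixed polynomial in $d$. We write $H_d=1+\frac12+\dots+\frac1d$. Our main result is the following.

\begin{theorem}\label{thm:monotone}
For every $\varepsilon>0$, it is \NP-hard to distinguish instances of \textsc{Dual network pivot-distance} with optimum at most $3dH_d$ from instances with optimum at least $d^{2-\varepsilon}$, even for small data. Consequently, for every $\varepsilon>0$ the problem is \NP-hard to approximate within a factor of $d^{1-\varepsilon}$.
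\end{theorem}

Our second result shows that the exponent $1$ in this factor cannot be increased unless $\PP=\NP$.

\begin{theorem}\label{thm:approx}
\textsc{Dual network pivot-distance} has a polynomial time approximation algorithm with ratio $O(d\log d\cdot\log(d\|\cc\|_\infty))$. For small data, this ratio is $O(d\log^2 d)$.
\end{theorem}

Next we drop monotonicity. Write $d_P(X,Y)$ for the distance of two vertices in the graph of $P$, and $\diam(P)$ for the diameter of that graph. The following theorem gives the constant-factor hardness that Black and Steiner asked for, and it covers the diameter as well.

\begin{theorem}\label{thm:diameter}
Let $\varepsilon>0$. Given a simple dual network polytope $P$ of dimension $d$ with small data and two vertices $X,Y$, it is \NP-hard to distinguish $\diam(P)\le(1+\varepsilon)d$ from $d_P(X,Y)\ge(\frac32-\varepsilon)d$. Hence both distance and diameter are \NP-hard to approximate within any constant smaller than $3/2$.
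\end{theorem}

Here a polynomial gap is impossible, for the following reason.

\begin{theorem}\label{thm:short}
Let $X,Y$ be vertices of a simple dual network polytope $P$ of dimension $d$, and let $k$ be the number of arcs that are tight at $X$ but not at $Y$. A path from $X$ to $Y$ of length at most $2kH_k$ can be found in polynomial time. In particular, $\diam(P)\le 2dH_d$, and distances can be approximated within a factor of $2H_d$.
\end{theorem}

For comparison, Borgwardt, Finhold, and Hemmecke \cite{BFH} bound the diameter of possibly unbounded dual network polyhedra by $|V|^3/6$. Adler and Cosares \cite{AC} prove the Hirsch bound for complete networks, as well as a quadratic pivot bound for certain objectives. Boundedness is essential in Theorem~\ref{thm:short}, since Balinski \cite{Bal84} showed that dual transportation polyhedra can have quadratic diameter. The logarithmic approximation ratio also does not survive a single side constraint.

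\begin{cor}\label{cor:side}
For every $\varepsilon>0$, distances are \NP-hard to approximate within $d^{1-\varepsilon}$ on simple $d$-polytopes obtained by intersecting a dual network polytope with one halfspace.
\end{cor}

All our reductions use one gadget, which we call a \emph{clamp}. It is a system of difference constraints built from a Boolean formula and attached to two nodes $u,v$ of another system. If the formula is satisfiable, the tight arcs of the clamp can hold $x_v-x_u$ fixed at any value from a unit-spaced grid. This lets a path cut through the interior of the original polytope. If the formula is unsatisfiable, the clamp cannot hold anything, and every path projects to a walk in the original graph. It then remains to find polytopes with long paths that such cuts would shorten. For Theorem~\ref{thm:monotone} we use the classical staircase triangulation of a product of two simplices, which exhibits the quadratic behavior found by Balinski.

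Several other ingredients have earlier sources. Amplifying the effect of a shortcut that is hard to find is also the strategy of \cite{CS,LM}. The clamp encodes the problem of finding a path that avoids forbidden pairs, due to Gabow, Maheshwari, and Osterweil \cite{GMO}. The pivots behind Theorem~\ref{thm:short} resemble those of Balinski's signature method \cite{Bal85}. Theorem~\ref{thm:approx} combines them with the scaling technique of Edmonds and Karp \cite{EK}, which also drives the pivot rules of \cite{OPT}.

\section{Trees and Pivots}\label{sec:trees}

We begin with some standard facts; see for instance \cite[Section 2]{BFH}. Let $P$ be a simple dual network polytope. If the tight arcs at $\x\in P$ form a forest on $V$ with $k+1$ components, then the smallest face containing $\x$ has dimension $k$. In particular, the tight arcs at a vertex form a spanning tree $T$.

The edges at that vertex correspond to the arcs of $T$. To \textbf{pivot} on $a\in T$, let $K$ be the component of $T-a$ containing the head of $a$. Lower all coordinates in $K$ at the same rate, relative to the other coordinates, until a new arc becomes tight. This happens because the digraph is strongly connected, and \emph{the new arc has its tail in $K$}. Since $x_r=0$, we may choose the coefficient $c_r$ of an objective so that $c(V)=0$, where $c(S):=\sum_{v\in S}c_v$. With this convention the pivot is improving exactly when $c(K)<0$.

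Keeping some arcs of $T$ tight defines a face of $P$. This face is again a simple dual network polytope, whose digraph is obtained by contracting those arcs and discarding loops. The objective coefficient of a contracted node is the sum of the coefficients of its members.

A node is \textbf{reachable} from a set $S$ if a directed path of tight arcs, possibly of length zero, leads to it from $S$. The next lemma underlies both of our algorithms, and we also need it in the reductions.

\begin{lem}\label{lem:reach}
Let $P$ be a simple dual network polytope of dimension $d$, and let $\emptyset\ne U\subseteq V$. From any vertex, one can find in polynomial time a path of length at most $dH_d$ to a vertex at which every node is reachable from $U$. If $\ee$ is an objective with $e(V)=0$ and $e_v>0$ for all $v\notin U$, then the path can be chosen to be monotone for $\ee$.
\end{lem}

\begin{proof}
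We maintain a set $S\supseteq U$ from which every node is reachable. Initially $S=V$, and we remove the elements of $S\setminus U$ one at a time.

For $s\in S\setminus U$, let $W_s$ be the set of nodes that are not reachable from $S\setminus\{s\}$, and let $\varphi(s)$ be the number of tree arcs with tail in $W_s$. Every node of $W_s$ is reachable from $s$, so these sets are pairwise disjoint. Hence we can fix an $s$ with $\varphi(s)\le d/|S\setminus U|$. We claim that $W_s$ can be made empty with at most $\varphi(s)$ pivots.

Suppose that $W:=W_s$ is nonempty. No tree arc enters $W$ from outside. Therefore the directed paths from $s$ to the nodes of $W$ stay in $W$, and $W$ spans a subtree of the current tree $T$. Each component $K$ of $T-W$ is thus joined to $W$ by exactly one arc, whose head lies in $K$. There is at least one such component, because $W\cap U=\emptyset$. If $\ee$ is given, then $e(W)>0$, so we can choose $K$ with $e(K)<0$.

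Pivot on the arc from $W$ to $K$. This arc lies neither on a directed path starting in $S\setminus\{s\}$ nor on a path inside $W$. So every node remains reachable from $S$, and the new set $W_s$ is contained in $W$. The arc that left the tree has its tail in $W$. The arc that entered has its tail in $K$, which is disjoint from $W$. Hence $\varphi(s)$ has decreased. As $\varphi(s)\ge1$ whenever $W_s\neq\emptyset$, the claim follows.

Once $W_s$ is empty, we delete $s$ from $S$. The total number of pivots is at most $\sum_{j=1}^{d}d/j$.
\end{proof}

If every node is reachable from $r$, then each $x_v$ equals the length of a directed path from $r$ to $v$, and this length is an upper bound for $x_v$ on all of $P$. So there is only one such vertex, the coordinatewise maximum of $P$. We call it the \textbf{top} of $P$. Applying this to $-P$, which arises by reversing all arcs, gives the \textbf{bottom} of $P$.

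\begin{proof}[Proof of Theorem~\ref{thm:short}]
The arcs tight at both $X$ and $Y$ define a face of dimension $k$. By Lemma~\ref{lem:reach} with $U=\{r\}$, each of $X$ and $Y$ can be joined to the top of this face in at most $kH_k$ steps. A pivot replaces only one arc, so $d_P(X,Y)\ge k$, which gives the approximation ratio.
\end{proof}

\section{Clamps}\label{sec:clamps}

We reduce from the following \NP-hard problem.

\medskip
\begin{mdframed}
\textsc{3-Sat}

\noindent\textbf{Input:} A formula $\Phi$ in conjunctive normal form with $p$ clauses of three literals each.

\noindent\textbf{Decision:} Is $\Phi$ satisfiable?
\end{mdframed}
\medskip

By adding tautological clauses, we may assume that every variable occurs with both signs and that $p$ exceeds any given constant.

We first build an auxiliary multigraph $L$. Take nodes $s_0,\dots,s_p$. Join $s_{i-1}$ to $s_i$ by three internally disjoint paths, called \textbf{lanes}, one for each literal of the $i$th clause. A lane has one edge for every occurrence of the opposite literal in $\Phi$. The edges of $L$ then split into \textbf{conflicting pairs}: each pair of opposite occurrences contributes one edge to each of its two lanes. A path from $s_0$ to $s_p$ in $L$ selects one literal per clause, and it contains no conflicting pair exactly when the selected literals can be made true simultaneously.

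Orient the lanes from $s_{i-1}$ to $s_i$. Give the first edges of the three lanes of each clause the \textbf{offsets} $\lambda=0,1,2$, and give all other edges offset $0$.

Now let $R$ be a positive integer, and let $E=2^h$ be the least power of two with $E>2R+2p$. The offsets of all edges add up to $3p<2E$. Assign the numbers $\delta_v=5E,10E,15E,\dots$ to the nodes $v\ne s_0$ of $L$ in any order, and put $\Gamma=5E+\max_v\delta_v$. The \textbf{clamp} $C(\Phi,R)$ is the following system of difference constraints, with root $s_0$.
\begin{itemize}
\item[(C1)] For each node $v\ne s_0$ of $L$, require $|x_v-x_{s_0}|\le\delta_v$.
\item[(C2)] For each conflicting pair $uv$, $u'v'$, listed in an arbitrary fixed order, add a \textbf{switch} node $w$ and require
\[\max\{x_{u'},\,x_{v'}-\lambda(u'v')\}-\Gamma\ \le\ x_w\ \le\ \min\{x_u,\,x_v-\lambda(uv)\}+\Gamma.\]
\item[(C3)] Add nodes $s_{p+1},\dots,s_{p+h+2}$. For $i=1,\dots,h+2$, require the increment $x_{s_{p+i}}-x_{s_{p+i-1}}$ to lie in the $i$th of the intervals
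\[[0,1],\ [0,2],\ [0,4],\ \dots,\ [0,2^{h-1}],\quad [-R-2p,\ E-R-2p],\quad [-E,0].\]
\end{itemize}
Its digraph is strongly connected and has $g=O(p^2+\log R)$ nodes. Its right-hand sides are integers of absolute value $O(p^2(R+p))$.

The \textbf{terminals} of the clamp are $s_0$ and $s^*:=s_{p+h+2}$. The \textbf{opening} of a point is $x_{s^*}-x_{s_0}$. A feasible point is \textbf{locked} if the terminals are joined by a path of tight arcs. In this section, paths and cycles of tight arcs ignore directions.

\begin{lem}\label{lem:clamp}
The system $C(\Phi,R)$ is nondegenerate and has the following properties.
\begin{itemize}
\item[(a)] Every number in $[-R,R]$ is the opening of a feasible point.
\item[(b)] From a locked point with opening in $[-R,R]$, one can compute a satisfying assignment of $\Phi$ in polynomial time.
\item[(c)] Suppose that $\Phi$ is satisfiable, and let $\theta\in[-R,R]$ be an integer. There are feasible points $\gamma(\omega)$ with opening $\omega$, for $\omega\in[-R,R]$, such that $\gamma$ is affine on $[-R,\theta]$ and on $[\theta,R]$. The tight arcs at $\gamma(\theta)$ form a spanning tree. At every other $\gamma(\omega)$ they form two components, each containing one terminal.
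\end{itemize}
\end{lem}

\begin{proof}
By (C1) and the choice of $\Gamma$, the upper bound in (C2) is always positive and the lower bound is always negative. So a tight path passing through a switch uses either its two upper constraints or its two lower constraints. In the first case it moves between $u$ and $v$, and $x_v-x_u=\lambda(uv)$. In the second case the same holds for $u'v'$. Consequently, a tight path between nodes of $L$ that uses only (C2) traces a path in $L$ with no conflicting pair. The coordinates of its ends differ by a signed sum of offsets, and thus by less than $2E$.

Suppose that there is a tight cycle. It cannot use (C3), because the only cycles through those arcs consist of the two bounds on one increment. If it uses only (C2), it traces two lanes of the same clause, and so it gives $x_{s_i}-x_{s_{i-1}}$ two different values. Otherwise it uses one or two arcs from (C1), all of which are incident to $s_0$. These cannot be the two bounds on the same node. Removing them therefore leaves a tight path in (C2) whose ends differ by at least $5E$, a contradiction. Hence the system is nondegenerate.

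For (a), put all nodes of $L$ and all switches at $0$. The increments in (C3) can add up to any number in $[-R,R]$.

For (b), a tight path from $s_0$ to $s^*$ must pass through $s_p$, and $|x_{s^*}-x_{s_p}|\le 2E$ by (C3). Only its first arc can come from (C1). If it does, the opening has absolute value at least $5E-2E-2E>R$. So the part of the path from $s_0$ to $s_p$ uses only (C2), and the path it traces in $L$ yields a satisfying assignment.

For (c), choose a path from $s_0$ to $s_p$ in $L$ with no conflicting pair. Give each of its nodes the sum of the offsets preceding it, and put the other nodes of $L$ at $0$. Put each switch at its upper bound if its edge $uv$ lies on the path, and at its lower bound otherwise. This produces a tight path from $s_0$ to $s_p$, with $x_{s_p}\in\{0,\dots,2p\}$.

Set the last two increments in (C3) to $-R-2p$ and $0$. Since $\theta+R+2p-x_{s_p}\in\{0,\dots,E-1\}$, its binary expansion lets us put the first $h$ increments at endpoints of their intervals so that the opening is $\theta$. Let $\gamma(\theta)$ be a vertex of the smallest face containing this point. All tight arcs stay tight, so the opening and the increments are unchanged. For $\omega>\theta$, obtain $\gamma(\omega)$ by increasing the second to last increment by $\omega-\theta$. For $\omega<\theta$, decrease the last increment by $\theta-\omega$. As $|\omega-\theta|\le 2R<E$, this releases one arc on the path between the terminals and makes no new arc tight.
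\end{proof}

We now attach clamps to a simple dual network polytope $P$ with integer right-hand sides, which we call the \textbf{base}. Choose $R$ so that $|x_v-x_u|\le R-1$ for all $\x\in P$ and all nodes $u,v$. Suppose we are given triples $(u_j,v_j,\sigma_j)$, each consisting of two distinct base nodes and a rational \textbf{shift} $\sigma_j\in(0,1)$. For each $j$, add a new copy of $C(\Phi,R)$ in which we substitute $x_{u_j}$ for $x_{s_0}$ and $x_{v_j}-\sigma_j$ for $x_{s^*}$. The opening of this copy is
\[\omega_j(\x)=x_{v_j}-x_{u_j}-\sigma_j\in[-R,R].\]
Call the resulting dual network polytope $Q$. Its root is the root of $P$, and we write $\pi$ for its projection to the base coordinates.

Consider the multigraph formed by the base arcs and the pairs $u_jv_j$. We call the triples \textbf{generic} if, for every cycle of this multigraph that uses at least one such pair, no signed sum of the shifts of the pairs it uses is an integer.

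Given one integer $\theta_j\in[-R,R]$ per clamp, we call the hyperplanes $\omega_j(\x)=\theta_j$ \textbf{stops}. They subdivide $P$ into cells, and a \textbf{stopped walk} is a walk along the edges of such a subdivision. To recognize one, let $G(\x)$ consist of the tight base arcs together with the pairs $u_jv_j$ for which $\omega_j(\x)=\theta_j$. Then $\x$ is a vertex of the subdivision exactly when $G(\x)$ is connected. It is interior to an edge exactly when $G(\x)$ has two components.

\begin{lem}\label{lem:transfer}
For generic triples, the system defining $Q$ is nondegenerate and $\pi(Q)=P$. Moreover:
\begin{itemize}
\item[(a)] If a point of $Q$ lies in a face of dimension $k$ and no clamp is locked at it, then its projection lies in a face of $P$ of dimension at most $k$. If $\Phi$ is unsatisfiable, then no clamp is ever locked, and every path in the graph of $Q$ projects to a walk in the graph of $P$ of at most the same length.
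\item[(b)] If $\Phi$ is satisfiable, then every stopped walk is the projection of a walk of the same length in the graph of $Q$.
\end{itemize}
\end{lem}

\begin{proof}
A tight cycle lies neither in the base nor in a single clamp. So it would consist of base arcs and of paths crossing one or more distinct clamps from terminal to terminal. The coordinate differences around it add up to zero. Modulo $1$ they add up to a signed sum of the shifts of these clamps, which contradicts genericity. The equality $\pi(Q)=P$ follows from Lemma~\ref{lem:clamp}(a).

For (a), if no clamp is locked, then every tight path between base nodes consists of base arcs. Hence the tight forest on the base has no more components than the whole tight forest, which is the first assertion. If $\Phi$ is unsatisfiable, no clamp is locked by Lemma~\ref{lem:clamp}(b). Vertices then project to vertices. An edge projects either to a vertex, or to a segment between two vertices whose midpoint lies on an edge of $P$. In the latter case the segment is that edge.

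For (b), lift each $\x\in P$ to $\hat\x\in Q$ by putting the $j$th clamp in the position $\gamma(\omega_j(\x))$ that Lemma~\ref{lem:clamp}(c) provides for $\theta_j$, translated by $x_{u_j}$. This map is affine on each cell, and the tight forest at $\hat\x$ has as many components as $G(\x)$. It therefore sends vertices and edges of the subdivision to vertices and edges of $Q$.
\end{proof}

Note that $Q$ does not depend on the integers $\theta_j$, so different stopped walks may use different stops.

\section{Monotone Paths}\label{sec:monotone}

Fix $N\ge2$. Our first base $P_N$ has the $2N-1$ variables $y,t_1,\dots,t_{N-1},z_1,\dots,z_{N-1}$ besides the root, and we use the same names for the nodes. With the conventions
\[t_0=z_N=0,\qquad t_N=z_0=y,\qquad M=2N^3,\]
it is defined by
\begin{align}
t_j-z_i&\le ij &&(0\le i,j\le N),\label{eq:cells}\\
t_j\ge -M,\quad z_i&\le M &&(1\le i,j\le N-1).\label{eq:far}
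\end{align}
We call the inequality in \eqref{eq:cells} with indices $i,j$ the \textbf{cell} $(i,j)$. The cells $(N,0)$ and $(0,N)$ read $0\le0$. They are not arcs, but we count them as tight cells. The remaining cells with an index in $\{0,N\}$ say that
\begin{equation}\label{eq:border}
0\le y\le N^2,\qquad t_j\le\min\{y,Nj\},\qquad z_i\ge\max\{0,\,y-iN\}.
\end{equation}
Together with \eqref{eq:far}, they make the digraph strongly connected. We use the objective
\[\cc\T\x=y+\sum_{j=1}^{N-1}t_j+\sum_{i=1}^{N-1}(y-z_i),\]
and we let $\x^*$ be the point with $y=N^2$, $t_j=Nj$, and $z_i=N^2-iN$.

\begin{lem}\label{lem:staircase}
The system defining $P_N$ is nondegenerate, $\mathbf 0$ is a vertex, and $\x^*$ is the unique maximizer of $\cc$. If $\x\in P_N$ satisfies $\cc\T\x\ge-1$ and the smallest face containing $\x$ has dimension $k\le2$, then $y$ varies by at most $k$ on that face.
\end{lem}

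\begin{proof}
Cells $(i,j)$ and $(i',j')$ with $i<i'$ and $j<j'$ cannot both be tight. Otherwise, adding the inequalities of the cells $(i,j')$ and $(i',j)$ would give $ij+i'j'\le ij'+i'j$. So the tight cells at any point form a chain from $(N,0)$ to $(0,N)$ in which $i$ weakly decreases and $j$ weakly increases.

Each cell of this chain uses a new row or a new column. The tight cells therefore form a forest in the complete bipartite graph on rows and columns. Contracting its edges $(N,0)$ and $(0,N)$ shows that the tight arcs from \eqref{eq:cells} form a forest. By \eqref{eq:border}, a node at its bound in \eqref{eq:far} lies on no other tight arc. This proves nondegeneracy.

At $\mathbf 0$ every node is joined to the root by a tight arc, so $\mathbf 0$ is a vertex. At $\x^*$ the cell $(i,j)$ has slack $(N-i)(N-j)$, so $\x^*$ is feasible. By \eqref{eq:border}, it is the only point that maximizes every summand of $\cc\T\x$.

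If a bound in \eqref{eq:far} is tight, then $\cc\T\x\le N^3+(N-1)N^2-M=-N^2$. So under the assumptions of the last statement, only cells are tight at $\x$, and there are $2N+1-k$ of them. They are tight on the whole face. Let $(i,j)$ and $(i-\alpha,j+\beta)$ be consecutive cells of their chain. Comparing them with the cells $(i,j+\beta)$ and $(i-\alpha,j)$ gives
\[(i-\alpha)\beta\ \le\ t_{j+\beta}-t_j\ \le\ i\beta.\]
Summing along the chain confines $y=t_N-t_0$ to an interval of length $\sum\alpha\beta$. The chain has $2N-k$ steps, so $\sum(\alpha+\beta-1)=k$. In particular $1\le\alpha+\beta\le3$ in each step, which implies $\alpha\beta\le\alpha+\beta-1$. Hence $\sum\alpha\beta\le k$.
\end{proof}

Thus a monotone path from $\mathbf 0$ to $\x^*$ needs $N^2$ steps. We now attach clamps for the triples $(z_i,y,i/N)$ with $1\le i\le N-1$, taking $R=2M+1$. A cycle passes through $y$ at most once, so it uses at most two of the pairs $z_iy$. If it uses two, it traverses one towards $y$ and one away from $y$. The signs of the shifts in the definition of genericity are those given by the directions of traversal, so the possible sums are $\pm i/N$ and $(i-i')/N$ with $i\ne i'$. None of these is an integer, and the triples are generic.

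\begin{lem}\label{lem:shortcut}
For the stops $y-z_i=i/N$, there is a stopped walk of length $3N-2$ from $\mathbf 0$ to $\x^*$ along which $\cc\T\x$ strictly increases.
\end{lem}

\begin{proof}
First let $y$ increase from $0$ to $N^2$, and set
\[t_j=\min\{y,Nj\},\qquad z_i=\max\{0,\,y-i/N\}\qquad(1\le i,j\le N-1).\]
The constraints \eqref{eq:far} and \eqref{eq:border} hold. All other cells are slack, because $t_j-z_i\le y-z_i\le i/N<1$. In $G(\x)$, every $t_j$ and every $z_i$ is joined to $y$ or to the root. The graph is connected exactly when $y$ is $0$, $N^2$, or one of the $2N-2$ numbers $i/N$ and $Nj$. This gives $2N-1$ steps. In each of them $y$ increases and no summand of $\cc\T\x$ decreases.

Then lower the variables $z_i$ one at a time from $N^2-i/N$ to $N^2-iN$. Each of these $N-1$ moves is a single improving step, since the lower bounds on $z_i$ now read $z_i\ge j(N-i)$ for $0\le j\le N$.
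\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $Q$ be obtained from $P_N$ by attaching these clamps, and let $I$ be its set of nodes outside the base. Its dimension is $d=2N-1+(N-1)(g-2)$, so $3N\le d\le gN$. We maximize
\[f(\x)=(|I|+1)\,\cc\T\pi(\x)+\sum_{w\in I}x_w.\]
Every edge of $Q$ is parallel to a $0/1$-vector, and $\cc$ is integral. So whenever $\cc\T\pi(\x)$ changes along an edge, $f$ changes in the same direction.

The fibers $\pi^{-1}(\mathbf 0)$ and $\pi^{-1}(\x^*)$ are faces of $Q$, obtained by contracting the whole base into the root. On each of them, $f$ equals $\sum_{w\in I}x_w$ up to a constant. Let the starting vertex $X$ be the bottom of the first fiber, and let $X^*$ be the top of the second. A vertex maximizing $f$ has no edge that increases $\cc\T\pi(\x)$, so it lies over $\x^*$. Hence $X^*$ is the unique maximizer of $f$.

Suppose that $\Phi$ is satisfiable. By Lemmas~\ref{lem:shortcut} and~\ref{lem:transfer}(b), an $f$-monotone path of length $3N-2$ leads from some vertex $Y$ of the first fiber to some vertex $Y'$ of the second. Lemma~\ref{lem:reach} with $U=\{r\}$ gives a monotone path from $Y'$ to $X^*$ of length at most $dH_d$. Applied to the negative of the first fiber, it gives an $f$-decreasing path from $Y$ to $X$ of length at most $dH_d$, which we reverse. Altogether we obtain a monotone path from $X$ to $X^*$ of length at most $3N+2dH_d\le3dH_d$.

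Now consider a monotone path from $X$ to $X^*$ on which no clamp is ever locked. If $\Phi$ is unsatisfiable, every monotone path is of this kind. Along the path $\cc\T\pi(\x)$ never decreases, so it stays nonnegative. Applying Lemmas~\ref{lem:transfer}(a) and~\ref{lem:staircase} to the midpoint of each edge shows that each step changes $y$ by at most $1$. The path therefore has length at least $N^2$.

Finally, take $N=p^\kappa$ for a constant integer $\kappa>4/\varepsilon$. Then $g=O(p^2)$, and so $d^{2-\varepsilon}\le g^2N^{2-\varepsilon}\le N^2$ for large $p$. Multiplying all right-hand sides by $N$ gives an instance with small data, which can be constructed in polynomial time. The ratio of the two bounds is $d^{1-\varepsilon}/(3H_d)$. Since $\varepsilon$ is arbitrary, the statement about approximation follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:side}]
Take $Q$ as above, before the final scaling, and let
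\[Q'=\{\x\in Q:\cc\T\pi(\x)\ge-1/(2N)\}.\]
The vertices of $Q$ have coordinates in $\frac1N\Z$, so none lies on the new hyperplane. Thus $Q'$ is simple, and $X$ and $X^*$ are among its vertices. If $\Phi$ is satisfiable, the path of length at most $3dH_d$ constructed above lies in $Q'$.

Suppose that $\Phi$ is unsatisfiable. Every edge of $Q'$ lies in a face of $Q$ of dimension at most $2$. By Lemmas~\ref{lem:transfer}(a) and~\ref{lem:staircase}, applied to its midpoint, it changes $y$ by at most $2$. Hence $d_{Q'}(X,X^*)\ge N^2/2$, and we conclude as before.
\end{proof}

\section{Diameters}\label{sec:diameter}

Without monotonicity, a path in $P_N$ may use the bounds \eqref{eq:far}, so we need a different base. Let $N$ be even. Put $m_i=10Ni$ and $M=m_{N+1}$, and for $1\le i\le N$ let
\[(a_i,b_i)=\begin{cases}(m_i+i,\ m_i)&\text{if $i$ is odd},\\ (m_i,\ m_i+i)&\text{if $i$ is even}.\end{cases}\]
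The base $B_N$ has the variables $u,v,z_1,\dots,z_N$ besides the root $r$, and the constraints
\[0\le u,v\le M,\qquad -M\le z_i\le\min\{0,\ u-a_i,\ v-b_i\}.\]
The upper bound on $z_i$ always exceeds $-M$. A \textbf{link} is a tight connection between two of the nodes $r,u,v$ that consists of a single arc, or of two arcs through some $z_i$. Links can occur only as follows.
\begin{itemize}
\item A link between $r$ and $u$ requires $u\in\{0,M\}$, or $u=a_i$ if it passes through $z_i$.
\item A link between $r$ and $v$ requires $v\in\{0,M\}$, or $v=b_i$ if it passes through $z_i$.
\item A link between $u$ and $v$ passes through some $z_i$ and requires $u-v=(-1)^{i+1}i$ and $u\le a_i$.
\end{itemize}

Let $\x^-$ and $\x^+$ be the vertices with $(u,v)=(0,0)$ and $(u,v)=(M,M)$, respectively, at which every $z_i$ is at its upper bound. At $\x^-$, the node $z_i$ is attached only to $u$ if $i$ is odd and only to $v$ if $i$ is even. At $\x^+$, it is attached only to $r$.

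\begin{lem}\label{lem:lower}
The system defining $B_N$ is nondegenerate, and $d_{B_N}(\x^-,\x^+)\ge 3N/2$.
\end{lem}

\begin{proof}
The values listed for each type of link are distinct, so there is at most one link between any two nodes. A tight cycle would therefore consist of three links, one of each type, no two of which use the same $z_i$. The third link gives $1\le|u-v|\le N$. This forces the first two to use the same $z_i$, a contradiction.

Consider a walk from $\x^-$ to $\x^+$. Call $i$ \textbf{clean} if the only arcs at $z_i$ that are ever tight are its initial arc and its final arc. Each step makes exactly one new arc tight. All $N$ final arcs must become tight, and so must one further arc for each index that is not clean. It thus suffices to show that $i$ and $i+1$ cannot both be clean. Suppose they are, and let $i_1$ be the odd one and $i_0$ the even one.

At every point of the walk, including points inside edges, we have
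\begin{equation}\label{eq:clean}
v-b_{i_1}>\min\{0,\ u-a_{i_1}\}\qquad\text{and}\qquad u-a_{i_0}>\min\{0,\ v-b_{i_0}\}.
\end{equation}
Indeed, the first inequality follows from cleanness wherever $z_{i_1}$ lies on a tight arc, and in particular at all vertices. If $z_{i_1}$ lies on no tight arc in the interior of an edge, then it is the only coordinate that changes along this edge, and the inequality is inherited from the endpoints. The second inequality is symmetric.

By continuity, the walk contains a point with $\min\{u,v\}=m_i-5N$. If $v\le u$ there, the first inequality in \eqref{eq:clean} gives $u-v<i_1$. If $u\le v$, the second gives $v-u<i_0$. In both cases
\[-i_0<u-v<i_1\qquad\text{and}\qquad u,v\in[m_i-5N,\ m_i-4N].\]
The second condition excludes all links to $r$. It also shows that a link between $u$ and $v$ through $z_j$ needs $j\ge i$. But then $u-v\ge i_1$ or $u-v\le-i_0$, contrary to the first condition. So $r$, $u$, and $v$ lie in three different components of the tight forest, which is impossible on an edge.
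\end{proof}

Let $Q$ be obtained from $B_N$ by attaching three clamps, for the triples $(r,u,\frac12)$, $(r,v,\frac14)$, and $(u,v,\frac18)$, with $R=2M+1$. No nonempty signed sum of these shifts is an integer, so the triples are generic. To control the diameter, we must join \emph{all} pairs of vertices by short paths when $\Phi$ is satisfiable. We do this by following a tropical line segment in the sense of Develin and Sturmfels \cite{DS}.

\begin{lem}\label{lem:upper}
If $\Phi$ is satisfiable, then $\diam(Q)\le N+O(g\log g)$.
\end{lem}

\begin{proof}
All implicit constants in this proof are absolute. The \textbf{position} of a point is $\q=(u,v)$, and its \textbf{floor set} is $\{i:z_i=-M\}$. We also write a position as a triple $(q_r,q_u,q_v)=(0,u,v)$, taken up to adding a common constant to its entries. Let $A_i(\q)\subseteq\{r,u,v\}$ record which of the three numbers $q_r$, $q_u-a_i$, $q_v-b_i$ are smallest. At a vertex of $Q$, either $i$ lies in the floor set or the tight arcs at $z_i$ are given by $A_i(\q)$.

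Ties in $A_i$ occur only on the lines $u=a_i$, $v=b_i$, and $u-v=a_i-b_i$. These $3N$ lines are distinct and have integer right-hand sides. Consequently:
\begin{equation}\label{eq:local}
\text{on a disc of radius $O(1)$, all but $O(1)$ of the sets $A_i$ are constant singletons.}
\end{equation}
Call two vertices of $Q$ \textbf{close} if their positions are at distance $O(1)$ and their floor sets differ in $O(1)$ elements. By \eqref{eq:local}, their trees differ in $O(1)$ base arcs and $O(g)$ clamp arcs. By Theorem~\ref{thm:short}, close vertices are therefore at distance $O(g\log g)$.

Let $X,X'$ be any two vertices, and let $F$ be the union of their floor sets. By \eqref{eq:local}, all but $O(1)$ of the nodes $z_i$ are leaves in both trees. A leaf $z_i$ can be lowered to $-M$ by one pivot that changes no other coordinate. After at most $|F|$ pivots in total, we may thus assume that both floor sets differ from $F$ in $O(1)$ elements.

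Choose $\q,\q'\in[5,M-5]^2$ at distance $O(1)$ from the positions of $X$ and $X'$. Represent them by triples for which the median entry of $\q'-\q$ is zero, and let $\q''$ be their entrywise minimum. Then $\q''$ differs from each of $\q$ and $\q'$ in at most one entry. It again represents a position in $[5,M-5]^2$, because difference constraints are preserved by entrywise minima.

Take any $w\in A_i(\q'')$. If $q''_w=q_w$, then $w\in A_i(\q)$, since $\q''\le\q$. Otherwise $q''_w=q'_w$ and $w\in A_i(\q')$. Let $n_1$ be the number of $i\notin F$ with $A_i(\q)\ne A_i(\q'')$, and let $n_2$ be the number of $i\notin F$ with $A_i(\q'')\ne A_i(\q')$. By \eqref{eq:local}, all three sets are singletons for all but $O(1)$ indices. Hence
\[n_1+n_2\le N-|F|+O(1).\]

On the segment from $\q$ to $\q''$, only the entry of one node $w\in\{r,u,v\}$ varies. Adjust one of the other two entries by less than $1$, so that the clamp between these two nodes has an integer opening. Then adjust the $w$-entries of the two endpoints by less than $1$, so that one of the two clamps at $w$ has an integer opening at the first endpoint and the other has one at the second endpoint. Use these three integers as stops. The adjusted segment lies in the interior of $[0,M]^2$.

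Traverse this segment with $z_i=-M$ for $i\in F$ and with all other $z_i$ at their upper bounds. The graph $G(\x)$ always has at most two components. It is connected exactly at the two endpoints and at the points where some $A_i$ with $i\notin F$ has a tie. Such a tie must involve $w$, because the other two entries differ by a non-integer. So each $A_i$ has at most one tie, and a tie inside the segment makes $A_i$ differ at its two ends. By \eqref{eq:local}, we have described a stopped walk of length $n_1+O(1)$. In the same way, the segment from $\q''$ to $\q'$ yields a stopped walk of length $n_2+O(1)$.

Lift both walks to $Q$ by Lemma~\ref{lem:transfer}(b). Then $X$ is close to the start of the first lift, the end of the first lift is close to the start of the second, and the end of the second is close to $X'$. The total number of steps is at most $|F|+n_1+n_2+O(g\log g)\le N+O(g\log g)$.
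\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}]
Take $N=2p^3$. Then $g=O(p^2)$, so $g\log g=o(N)$, and $Q$ has dimension $d=N+2+3(g-2)=(1+o(1))N$. Let $X$ and $Y$ be the tops of the fibers over $\x^-$ and $\x^+$. If $\Phi$ is satisfiable, then $\diam(Q)\le(1+o(1))d$ by Lemma~\ref{lem:upper}. If it is not, then $d_Q(X,Y)\ge3N/2=(\frac32-o(1))d$ by Lemmas~\ref{lem:transfer}(a) and~\ref{lem:lower}. Multiplying all right-hand sides by $8$ gives small data.
\end{proof}

\section{Scaling}\label{sec:scaling}

It remains to prove Theorem~\ref{thm:approx}. The idea of guiding dual network pivots by a scaling algorithm is that of \cite{OPT}. We need a nearly quadratic bound from an arbitrary starting vertex, and Lemma~\ref{lem:reach} gives a short proof of one.

\begin{lem}\label{lem:scaling}
Let $P$ be a simple dual network polytope of dimension $d\ge1$, and let $\cc\in\Z^V$ satisfy $c(V)=0$ and $\|\cc\|_\infty\le B$, where $B$ is a positive integer. From any vertex, a monotone path to a maximizer of length at most $d^2H_d(1+\log_2(dB))$ can be found in polynomial time.
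\end{lem}

\begin{proof}
Besides the current vertex, we maintain a number $\Delta>0$ and a flow $f\ge0$ on the arcs of its tree, all of whose values are multiples of $\Delta$. Let $\partial f(v)$ be the inflow minus the outflow at $v$, and put $\ee=\cc-\partial f$. Then $e(V)=0$. We start with $f=0$ and $\Delta=B$, so that $e_v\le\Delta$ for all $v$. A \emph{phase} halves $\Delta$ and then restores this inequality as follows.

Suppose that $\Delta<e_v\le2\Delta$ for some $v$. Pass to the face on which all arcs with positive flow are tight. On this face $(\cc-\ee)\T\x=\sum_a f_a\ell_a$ is constant, so $\cc$ and $\ee$ have the same monotone paths. Let $U$ be the set of contracted nodes that contain a node $u$ with $e_u\le0$. This set is nonempty, and every other contracted node has a positive $\ee$-coefficient. By Lemma~\ref{lem:reach}, at most $dH_d$ monotone pivots within the face make every contracted node reachable from $U$.

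The tree now contains a path from some $u$ with $e_u\le0$ to $v$ on which every backward arc has positive flow, and hence flow at least $\Delta$. Send $\Delta$ units along this path. The flow stays nonnegative, both $e_u$ and $e_v$ are now at most $\Delta$, and no other entry of $\ee$ changes. At most $d$ entries of $\ee$ are positive, so the phase ends after at most $d$ such rounds.

After $1+\lfloor\log_2(dB)\rfloor$ phases we have $\Delta<1/d$. The positive entries of $\ee$ then add up to less than $1$. Since $e(V)=0$, it follows that $e(K)>-1$ for every $K\subseteq V$. If $K$ is the component of $T-a$ containing the head of a tree arc $a$, then $c(K)=e(K)+f_a>-1$. By integrality $c(K)\ge0$. So no pivot is improving, and the current vertex is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Compute the maximizer $X^*$ by linear programming, and let $k$ be the number of arcs that are tight at $X$ but not at $X^*$. We may assume $k\ge1$. Every path from $X$ to $X^*$ has length at least $k$. The arcs tight at both vertices define a face of dimension $k$, whose objective coefficients have absolute value at most $d\|\cc\|_\infty$. On this face, Lemma~\ref{lem:scaling} finds a monotone path from $X$ to $X^*$ of length at most $k^2H_k(1+\log_2(kd\|\cc\|_\infty))$. Dividing by $k$ and using $k\le d$ gives the ratio.
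\end{proof}

\section{Conclusion}

Assuming $\PP\ne\NP$, the best polynomial time approximation ratio for \textsc{Dual network pivot-distance} with small data is $d^{1\pm o(1)}$. We do not know whether the dependence on $\|\cc\|_\infty$ or the assumption of a unique maximizer can be removed from Theorem~\ref{thm:approx}. For distances without monotonicity, our bounds of $3/2$ and $O(\log d)$ do not match. It would be interesting to know whether the logarithm in Theorem~\ref{thm:short} is necessary, and whether the theorem extends to all simple totally unimodular polytopes.

Black and Steiner also ask whether finding a short path can be TFNP-hard when such a path is known to exist. The proof of Theorem~\ref{thm:monotone} gives a partial answer. A monotone path from $X$ to $X^*$ with fewer than $d^{2-\varepsilon}$ steps must visit a vertex at which some clamp is locked, and by Lemma~\ref{lem:clamp}(b) that vertex reveals a satisfying assignment. Through the Cook--Levin reduction, every problem in TFNP therefore reduces to finding a monotone path of length less than $d^{2-\varepsilon}$ on a simple dual network polytope that is guaranteed to have one of length $O(d\log d)$. This does not settle their question for paths of arbitrary polynomial length. By Lemma~\ref{lem:scaling}, hard instances for that version would have to lie outside the class studied here.

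\end{document}
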